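\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\pP}{\mathsf P}
\newcommand{\Mp}{\mathsf M^p}
\newcommand{\Wp}{\mathsf W^p}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\les}{\lesssim}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
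\newcommand{\st}{\operatorname{st}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title[Bipartite optimization for all powers of the distance]
{Combinatorial optimization over two random point sets: limits for all powers of the distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60D05, 90C27, 60F15, 49Q22}
\keywords{Travelling salesperson problem, matching, optimal transport, concentration of measure}

\begin{document}

\begin{abstract}
We consider optimization problems over two independent samples of $n$ points in $\R^d$, $d\ge3$, in which an edge costs the $p$-th power of its length. For a class containing the travelling salesperson problem, connected factors and bounded degree spanning trees, we prove an almost sure Beardwood--Halton--Hammersley formula for every $p\ge1$ and every measurable density bounded above and below on a Lipschitz domain. Goldman and Trevisan had obtained, for $p<d$, the limit for uniform densities and an upper bound for H\"older ones. We also show that their structural assumptions alone do not imply that the limit exists.

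The proofs use the stability of the cost under stratified sampling and a reflection argument.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The shortest tour through $n$ independent points with a compactly supported density $\rho$ on $\R^d$ has length asymptotic to a constant times $n^{1-1/d}\int\rho^{1-1/d}$. This theorem of Beardwood, Halton and Hammersley \cite{BHH} on the travelling salesperson problem (TSP) has grown into a general theory \cite{Steele,Yukich}. If an edge costs the $p$-th power of its length, the expected formula becomes $\beta\,n^{1-p/d}\int\rho^{1-p/d}$. The classical method solves the problem in small cubes and joins the solutions by a few extra edges. It is suited to $p<d$: once $p\ge d$, a single edge across a cube costs at least as much as the whole solution inside it.

In bipartite problems there are two samples, and every edge must join one to the other. A second difficulty then appears, because a small cube receives different numbers of points from the two samples. Barthe and Bordenave \cite{BB} treated a general class of such problems for $p<d/2$. They found the limit for uniform densities and, for other densities, upper and lower bounds which they conjectured to agree. For the assignment problem on a cube with $d\ge3$, Goldman and Trevisan \cite{GT21} proved convergence of the rescaled expected cost for all $p\ge1$. In \cite{GT}, the work closest to ours, they considered problems satisfying five structural assumptions A1--A5. For $d\ge3$ and $1\le p<d$ they showed that the optimal cost $\cC^p_\pP$ satisfies almost surely
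\begin{equation}\label{eq:GT}
\limsup_{n\to\infty}n^{\frac pd-1}\cC^p_\pP\big((X_i)_{i=1}^n,(Y_j)_{j=1}^n\big)\le\beta_\pP\int_\Omega\rho^{1-\frac pd},
\end{equation}
if $\rho$ is H\"older continuous and bounded above and below on a convex or $C^2$ domain $\Omega$. They obtained convergence and equality for the uniform density on a cube or a $C^2$ domain. The first two conjectures of \cite[Section 1.3]{GT} are that the limit exists for non-uniform densities, and that the result extends to $p\ge d$.

Later progress on the first conjecture concerns transport and matching. For $p=2$, Huesmann, Goldman and Trevisan \cite{HGT} identified the limit for the transport of a sample to its law, and Xu \cite{Xu} treated two samples in dimension $d\ge5$. For every $p$, Huesmann and Wachtel \cite{HW} identified the constant in the lower bound with a stationary transport cost. In the direction of the second conjecture, D'Achille, Mattesini and Trevisan \cite{DMT} proved concentration of the matching and TSP costs on the cube for $p<d^2/2$. Goldman, Koch and Trevisan \cite{GKT} proved concentration of the matching cost on the torus for all $p\ge2$. These works do not give the limit for tours, connected factors or trees when $p\ge d$, even for uniform points.

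\subsection{Main result}
We prove both conjectures for all the specific problems treated in \cite{GT}. We keep assumptions A1--A3 of that paper (invariance, spanning and bounded degree). We replace A4 and A5 with one combinatorial assumption, C, which says that pieces of feasible solutions can be completed along an auxiliary cycle. The definitions are in Section \ref{sec:cop}.

\begin{theorem}\label{thm:main}
Let $d\ge3$, $p\in[1,\infty)$, and let $\pP$ satisfy \textup{A1, A2, A3} and \textup{C}. There is $\beta_\pP\in(0,\infty)$, depending only on $\pP$, $p$ and $d$, with the following property.

Let $\Omega\subseteq\R^d$ be a bounded connected open set with Lipschitz boundary, and let $\rho$ be a measurable probability density on $\Omega$ with $0<\inf\rho\le\sup\rho<\infty$. If $(X_i)_{i\ge1}$, $(Y_j)_{j\ge1}$ are independent with law $\rho$, then
\begin{equation}\label{eq:main}
\lim_{n\to\infty}n^{\frac pd-1}\cC^p_\pP\big((X_i)_{i=1}^n,(Y_j)_{j=1}^n\big)=\beta_\pP\int_\Omega\rho^{1-\frac pd}
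\end{equation}
almost surely and in $L^q$ for every $q<\infty$.
\end{theorem}

\begin{corollary}\label{cor:examples}
For all $d\ge3$ and $p\ge1$, the conclusion of Theorem \ref{thm:main} holds for the assignment problem, the bipartite TSP, and, for every $\kappa\ge2$, the $\kappa$-factor, the connected $\kappa$-factor and the $\kappa$-bounded degree minimum spanning tree problems.
\end{corollary}

The assumptions of \cite{GT} have to be changed for two reasons. First, A5 fails for the TSP when $p>d$. Second, the first conjecture is false under A1--A5 alone. The next theorem shows this. It also shows that, under those assumptions, the result of \cite{GT} holds for our larger class of domains and densities.

\begin{theorem}\label{thm:old}
Let $d\ge3$ and $1\le p<d$.
\begin{enumerate}
\item[(a)] If $\pP$ satisfies \textup{A1--A5}, then \eqref{eq:GT} holds almost surely for all $\Omega$ and $\rho$ as in Theorem \ref{thm:main}, and \eqref{eq:main} holds when $\rho$ is uniform.
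\item[(b)] There are a problem satisfying \textup{A1--A5} and a smooth positive density on $[0,1]^d$ for which, almost surely, the limit in \eqref{eq:main} does not exist.
\end{enumerate}
\end{theorem}

\begin{remark}
Concentration needs only A1--A3 and holds for every $p\ge1$; see Proposition \ref{prop:conc}. In particular, the restriction $p<d^2/2$ in \cite{DMT} is not needed for concentration of the bipartite costs considered there. Our rate is much weaker than the one obtained in \cite{GKT} for matching on the torus.
\end{remark}

\subsection{Comments on the proof technique}
In \cite{GT}, a random fraction $\eta$ of the points is kept aside to absorb imbalances. Its relative cost is $\eta^{1-p/d}$, which is small only if $p<d$. We remove the imbalances instead. Two samples sharing most of their points are close in Wasserstein distance, at the scale of the distance between neighbours (Proposition \ref{prop:stab}), and the $p$-th root of the cost is Lipschitz for that distance. We may therefore prescribe the number of points in each of many large blocks. We may also place evenly spaced points in the corridors between the blocks, and join the solutions through them by short edges. The Wasserstein estimate belongs to the approach of \cite{CLPS,AST,Ledoux}. The idea of absorbing a perturbation in a background density is taken from \cite{GT}.

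For the lower bound we cut a solution into pieces, in the spirit of the boundary functionals of \cite{Yukich,BB}. We must show that a piece is not cheaper than a full solution, although its loose ends may carry a flux through the block. The loose ends of a piece fit those of its mirror image with the two samples exchanged. Asking independent blocks to have loose ends in such mirror positions costs a small amount of entropy per point, and concentration in Hamming distance shows that this hardly changes the cost. Selecting a frequent boundary pattern and then reflecting is reminiscent of Hammersley's construction of lattice polygons \cite{Ham}.

\subsection{Further questions}
\begin{enumerate}
\item We obtain no rate of convergence for the expected cost. Is there a polynomial rate for H\"older densities?
\item We do not treat unbounded supports, samples of different sizes, or $d\le2$.
\end{enumerate}

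\subsection{Structure of the paper}
Section \ref{sec:not} fixes notation. Section \ref{sec:cop} contains the assumptions, the examples and a gluing inequality. Convergence of expectations is proved in Section \ref{sec:mean}, and the results above in Section \ref{sec:main}. The Wasserstein estimate is proved in Section \ref{sec:ot}, which depends only on Section \ref{sec:not}.

\section{Notation and preliminary results}\label{sec:not}

\subsection{General notation}
Throughout, $d\ge3$, $p\ge1$, and $\Omega$, $\rho$ are as in Theorem \ref{thm:main}. We set
\[
\alpha=\frac1{2p(p+d)}.
\]
Constants $C$, and those implicit in $\les$, may depend on $d$, $p$, $\pP$, $\Omega$, $\inf\rho$ and $\sup\rho$. Further dependence is shown by a subscript. We identify a density with its measure. We mostly work at the scale where neighbours are at distance of order one:
\[
\Omega_n=n^{1/d}\Omega,\qquad\rho_n(x)=\rho(n^{-1/d}x),\qquad\rho_n(\Omega_n)=n.
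\]
We use two standard properties of Lipschitz domains. First, $\Omega$ is a finite union of open sets, each star-shaped with respect to a ball \cite[Section II.1]{Galdi}. Second,
\begin{equation}\label{eq:dens}
|\Omega_n\cap B(x,s)|\gtrsim s^d\qquad\text{for }x\in\Omega_n,\ 0<s\le n^{1/d}.
\end{equation}
An \emph{$s$-partition} of a bounded set $S$ is the Voronoi partition of $S$ given by a maximal subset of points at mutual distance at least $s$. The cell with centre $x$ contains $S\cap B(x,s/2)$ and is contained in $B(x,s)$.

\subsection{Samples}
For a family $\x=(x_i)_{i=1}^n$ let $\mu^\x=\sum_i\delta_{x_i}$. We write $|\x\setminus\x'|$ for the mass of $(\mu^\x-\mu^{\x'})_+$. A \emph{sample} is a family of $n$ independent points whose laws add up to $\rho_n$. We reserve $\X,\Y$ for two independent samples of i.i.d.\ points.

\begin{definition}
Let $A_1,\dots,A_K\subseteq\Omega_n$, $K\ge0$, be disjoint Borel sets with positive integer masses $k_i=\rho_n(A_i)$, and let $S=\Omega_n\setminus\bigcup_iA_i$. A \emph{stratified pair} $(\X',\Y')$ with strata $(A_i)$ is formed as follows. Each of $\X'$, $\Y'$ has $k_i$ points with law $\rho_n1_{A_i}/k_i$, for every $i$. In addition, both contain the same family $\Z$ of points, called \emph{sites}, whose laws add up to $\rho_n1_S$. All the points of the strata and all the sites are independent.
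\end{definition}

Thus $\X'$ and $\Y'$ are samples.

\subsection{Optimal transport}
Let $\Wp(\mu,\nu)$ be the least value of $\int|x-y|^p\,d\pi$ over the couplings $\pi$ of two measures of equal mass. Its $p$-th root is a distance, and $\Wp(\mu+\mu',\nu+\nu')\le\Wp(\mu,\nu)+\Wp(\mu',\nu')$. For families of equal size, $\Wp(\mu^\x,\mu^{\x'})$ equals the assignment cost $\Mp(\x,\x')=\min_\sigma\sum_i|x_i-x'_{\sigma(i)}|^p$, by Birkhoff's theorem.

Let $g_0,g_1$ be densities on $\Omega_n$, and suppose that $\int(g_0-g_1)\phi=\int_{\Omega_n}\xi\cdot\nabla\phi$ for all $\phi\in C^1(\R^d)$. If $\inf_{\Omega_n}g_1>0$, the Benamou--Brenier formula along $(1-t)g_0+tg_1$ gives
\begin{equation}\label{eq:BB}
\Wp(g_0,g_1)\le p^p\big(\inf\nolimits_{\Omega_n}g_1\big)^{1-p}\int_{\Omega_n}|\xi|^p;
\end{equation}
see \cite{Ledoux} and \cite[Lemma 2.8]{GT}.

\subsection{Concentration inequalities}
Rosenthal's inequality \cite{Ros} gives, for independent random vectors $V_i$ in $\R^d$ and $q\ge2$,
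\begin{equation}\label{eq:ros}
\EE\Big|\sum_i(V_i-\EE V_i)\Big|^q\les_q\Big(\sum_i\EE|V_i|^2\Big)^{q/2}+\sum_i\EE|V_i|^q.
\end{equation}
Next, let $\cE$ be a Borel event determined by $N$ independent points, and let $D_\cE$ be the least number of them that must be changed to reach $\cE$. The bounded differences inequality \cite{McD} gives
\begin{equation}\label{eq:ham}
\PP\big(\pm(D_\cE-\EE D_\cE)\ge t\big)\le e^{-2t^2/N},\qquad
\EE D_\cE\le\Big(\frac N2\log\frac1{\PP(\cE)}\Big)^{1/2}.
\end{equation}
The second bound is the lower tail bound at $t=\EE D_\cE$.

\section{Combinatorial optimization problems over bipartite graphs}\label{sec:cop}

\subsection{Combinatorial problems}
We call the two vertex classes of the complete bipartite graph $\mathcal K_{n,n}$ red and blue. A problem $\pP$ specifies, for every $n$, a nonempty set of subgraphs of $\mathcal K_{n,n}$, the \emph{feasible solutions}. A graph with vertices placed in $\R^d$ has weight $w(G)=\sum_{e\in E_G}|e|^p$. The cost $\cC(\x,\y)=\cC^p_\pP(\x,\y)$ is the least weight of a feasible solution with red vertices at $\x$ and blue vertices at $\y$. The following assumptions from \cite{GT} are always in force.
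\begin{enumerate}
\item[A1] Feasibility is invariant under all automorphisms of $\mathcal K_{n,n}$, including those that exchange the colours.
\item[A2] There is an integer $c_0\ge1$ such that, for $n\ge c_0$, a feasible solution contains all $2n$ vertices, none of them isolated. For $n<c_0$ only the empty graph is feasible.
\item[A3] All degrees in feasible solutions are bounded by a constant $\Delta$.
\end{enumerate}
The other two assumptions of \cite{GT} concern only Theorem \ref{thm:old}. Assumption A4 asks that the disjoint union of two nonempty feasible solutions can be made feasible by rewiring at one prescribed red vertex of each and adding a bounded number of edges within the first. It holds in particular if the disjoint union is itself feasible. Assumption A5 asks that $\cC(\x,\y)\les n^{1-p/d}+\Mp(\x,\y)$ for all families of $n$ points in $(0,1)^d$. For $p>d$ the TSP violates A5: take $\x=\y$ split between two distant clusters.

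\subsection{Completion}
\begin{definition}
A \emph{piece} is a subgraph $H$ of a feasible solution $G$ with $E_H\ne E_G$, in which each vertex $v$ carries $\deg_Gv-\deg_Hv$ \emph{stubs}. A stub has the colour and the position of its vertex. The total number of stubs is $\st(H)$.
\end{definition}

The subgraph $H[Q]$ induced by the vertices lying in a set $Q$ is again a piece. It has one new stub for each edge of $H$ leaving $Q$. By A1, exchanging the colours of a piece gives a piece.

\begin{enumerate}
\item[C] \emph{(completion)} There is a constant $c_1$ with the following property. Let $H$ be a disjoint union of pieces, possibly empty, with as many red as blue vertices. Suppose that its stubs are partitioned into red--blue pairs, and that the pairs have distinct labels in $\mathbb Z/N\mathbb Z$, where $N\ge c_1$. Each vertex inherits the labels of its stubs. For every $j\in\mathbb Z/N\mathbb Z$, add a red vertex $a_j$ and a blue vertex $b_j$, both labelled $j$. Then there is a feasible solution on all these vertices in which every edge either belongs to $H$ or joins two vertices having labels at cyclic distance at most $c_1$.
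\end{enumerate}

\subsection{Examples}
A $\kappa$-factor is a $\kappa$-regular spanning subgraph. The assignment problem is the $1$-factor problem, and the TSP is the connected $2$-factor problem. In the $\kappa$-bounded degree minimum spanning tree problem ($\kappa$-MST), the feasible solutions are the spanning trees with degrees at most $\kappa$. All these problems satisfy A1--A3.

\begin{lemma}\label{lem:examples}
Assumption \textup{C} holds for $\kappa$-factors with $\kappa\ge1$, for connected $\kappa$-factors with $\kappa\ge2$, and for the $\kappa$-MST with $\kappa\ge3$.
\end{lemma}

\begin{proof}
Take $c_1=\kappa$. Let $\Gamma_\kappa$ be the $\kappa$-regular graph with edges $a_jb_{j+i}$, $0\le i<\kappa$, as in \cite{Cap} and \cite[Lemma 3.10]{GT}. To \emph{insert} a pair $(u,v)$ with label $j$ means to replace the edge $a_jb_j$ with $ub_j$ and $a_jv$. Note that if feasible solutions are connected, then every component of a piece carries a stub.

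For $\kappa$-factors, insert all the pairs in $H\cup\Gamma_\kappa$. The result is $\kappa$-regular, and it is simple because the labels are distinct. If $\kappa\ge3$, the untouched edges $a_jb_{j+1}$, $a_jb_{j+2}$ connect all the new vertices. Hence the same construction works for connected $\kappa$-factors.

For the TSP, first add to $H$ an edge $uv$ for each pair. This gives a $2$-regular multigraph, and each of its cycles contains an added edge. In each cycle, delete one added edge and insert the corresponding pair in $\Gamma_2$. Each insertion replaces an edge of $\Gamma_2$ with a path, so we obtain a Hamiltonian cycle.

For the $\kappa$-MST, add to $H\cup\Gamma_2$ the edges $ub_j$, $a_jv$ for all pairs, deleting nothing. This graph is connected and has degrees at most $\kappa$. Take any of its spanning trees.
\end{proof}

The $2$-MST will be reduced to the TSP in Section \ref{sec:main}.

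\subsection{Stratification}
For $T>0$ define the \emph{penalized cost}
\[
\cC_T(\x,\y)=\min\{w(H)+T\st(H)\},
\]
where $H$ ranges over the pieces whose red and blue vertices are exactly $\x$ and $\y$. The feasible solution containing $H$ may have more vertices. Deleting one edge shows that $\cC_T\le\cC+2T$ for families of $n\ge c_0$ points.

Let $\mathcal F$ be $\cC$ or $\cC_T$. Move the vertices of an optimal graph along optimal assignments. By A1, A3 and Minkowski's inequality,
\begin{equation}\label{eq:lip}
\big|\mathcal F(\x,\y)^{\frac1p}-\mathcal F(\x',\y')^{\frac1p}\big|\le\Delta^{\frac1p}\big(\Mp(\x,\x')^{\frac1p}+\Mp(\y,\y')^{\frac1p}\big).
\end{equation}

\begin{lemma}\label{lem:strat}
For every stratified pair and $\mathcal F\in\{\cC,\cC_T\}$, uniformly in $T$,
\[
\Big|\Big(\frac1n\EE\mathcal F(\X,\Y)\Big)^{\frac1p}-\Big(\frac1n\EE\mathcal F(\X',\Y')\Big)^{\frac1p}\Big|\les\Big(\max_ik_i^{-1/2}+\frac{|S|}n\Big)^{\alpha}.
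\]
The maximum is zero if there are no strata.
\end{lemma}

\begin{proof}
Extend the $k_i$ points of $\X'$ in $A_i$ to an infinite i.i.d.\ sequence. Independently, draw the multinomial numbers $N_i$ of points that $\X$ has in the sets $A_i$. Let $\X$ consist of the first $N_i$ points of each sequence and of fresh points in $S$, in random order. Then $\X$ is i.i.d., and
\[
\EE|\X'\setminus\X|\le\sum_i\EE|N_i-k_i|+\rho_n(S)\le n\max_ik_i^{-1/2}+\rho_n(S).
\]
Construct $\Y$ in the same way; it is independent of $\X$. Now take $L^p$ norms in \eqref{eq:lip} and apply Corollary \ref{cor:stab}.
\end{proof}

\subsection{Gluing inequality}
Let $Q_i\subseteq\Omega_n$ be finitely many disjoint open cubes, possibly none. In each $Q_i$ let $B_i$, the \emph{block}, be a concentric closed cube at distance at least $1$ from $\partial Q_i$. Put $S=\Omega_n\setminus\bigcup_iB_i$ and $c_2=2c_0+1$.

A \emph{route} from a red stub $u$ to a blue stub $v$ is a sequence $U_1,\dots,U_l$, $l\ge1$, of Borel subsets of $S$ with $\rho_n(U_i)\ge c_2$. Its cost is
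\[
\sum_{i=0}^l\diam(U_i\cup U_{i+1})^p,\qquad U_0=\{u\},\quad U_{l+1}=\{v\}.
\]

\begin{proposition}\label{prop:glue}
Assume \textup{C}, and let $\rho_n(S)$ be a sufficiently large integer. There are independent sites $\Z$, with laws adding up to $\rho_n1_S$, for which the following holds almost surely. Let $H$ be any disjoint union of pieces with red vertices $\x$ and blue vertices $\y$, equal in number. Suppose that its stubs are partitioned into red--blue pairs, that each pair has a route, and that all the sets used in the routes are disjoint. If $\mathcal R$ is the total cost of the routes, then
\[
\cC(\x\cup\Z,\y\cup\Z)\le w(H)+C\big(|S|+\mathcal R\big).
\]
\end{proposition}

\begin{proof}
\emph{Step 1. The sites.} The set $S$ is connected, since a path can be diverted around $B_i$ through $Q_i\setminus B_i$. Moreover $|S\cap B(x,1/2)|\gtrsim1$ for $x\in S$. Indeed, if this ball meets a block $B_i$, then it lies in $Q_i$ and at least half of it is outside the convex set $B_i$. Otherwise \eqref{eq:dens} applies.

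The cells of a $1$-partition of $S$ therefore have mass $\gtrsim1$, and joining centres at distance at most $2$ gives a connected graph. By Sekanina's theorem \cite{Sek}, the vertices of a finite connected graph can be ordered cyclically so that consecutive ones are at graph distance at most $3$. Run through the cells in this order and cut $\rho_n1_S$ into consecutive measures $\lambda_j$ with integer masses in $[c_0+1,c_2]$, sharing a cell proportionally when needed. Each $\lambda_j$ involves a bounded number of consecutive cells. The $j$-th \emph{group} of sites consists of $\lambda_j(S)$ independent points with law $\lambda_j/\lambda_j(S)$. Sites in the same group, or in cyclically consecutive groups, are at distance $\les1$.

\step{Step 2. Relays.} Any $k$ of the sets used in the routes have total mass at least $kc_2$, so together they are charged by at least $k$ of the $\lambda_j$. By Hall's marriage theorem we can assign to each such set $U$ its own group, with $\lambda_j(U)>0$. The sites of that group are at distance $\les1$ from $U$.

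Put one red and one blue vertex at each site. Consider a route $U_1,\dots,U_l$ from $u$ to $v$. For $1\le i<l$, use $c_0$ sites of the group of $U_i$ to form the $i$-th \emph{relay}: a feasible solution on their $2c_0$ vertices with one edge deleted. A relay is a piece of weight $\les1$ with one stub of each colour. Replace the pair $(u,v)$ with $l$ pairs: list $u$, then the blue and the red stub of each relay in turn, then $v$, and take the entries two at a time. Assign to the $i$-th pair a site of the group of $U_i$ that is not used by a relay.

Let $H'$ be the union of $H$ and all the relays. Then $w(H')\le w(H)+C|S|$. Since $\diam U_i\gtrsim1$ for $1\le i\le l$, the $p$-th powers of the distances from the stubs of $H'$ to their assigned sites add up to at most $C\mathcal R$.

\step{Step 3. Completion.} List the sites not used by relays as $z_1,\dots,z_N$, group after group. Each group contributes at least one, so $N\ge c_1$ and $|z_j-z_{j+1}|\les1$ cyclically. Apply C to $H'$, with $a_j,b_j$ at $z_j$ and with each pair labelled by its assigned site. For a labelled vertex $v$, let $t(v)$ be the largest value of $|v-z_j|$ over its labels $j$. An edge $vv'$ outside $H'$ has length at most $t(v)+t(v')+C$. There are at most $4N\les|S|$ labelled vertices, each of degree at most $\Delta$. These edges thus have total weight $\les|S|+\sum_vt(v)^p\les|S|+\mathcal R$.
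\end{proof}

\section{Convergence results for the expected cost}\label{sec:mean}

\subsection{Statement}
In this section we assume C. Let $kf(k)$ and $kf_T(k)$ be the expectations of $\cC$ and $\cC_T$ for $k$ red and $k$ blue independent uniform points in a cube of volume $k$. Set
\[
\beta=\limsup_{k\to\infty}f(k),\qquad\gamma=\lim_{T\to\infty}\liminf_{k\to\infty}f_T(k).
\]
The limit in $T$ is monotone, and $\gamma\le\beta$. Proposition \ref{prop:glue} without blocks gives $\cC(\Z,\Z)\les n$, so $\beta<\infty$ by Lemma \ref{lem:strat} without strata. By A2 the cost is at least $\sum_i\min_j|x_i-y_j|^p$, which gives $\beta>0$.

\begin{theorem}\label{thm:mean}
We have
\[
\lim_{n\to\infty}\frac1n\EE\,\cC(\X,\Y)=\lim_{T\to\infty}\liminf_{n\to\infty}\frac1n\EE\,\cC_T(\X,\Y)=\beta\int_\Omega\rho^{1-\frac pd}.
\]
\end{theorem}

We first prove $\gamma=\beta$, which is the case of the uniform density on a cube.

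\subsection{Uniform density on a cube}
Here $\Omega=(0,1)^d$ and $\rho=1$. For a positive integer $r$, an \emph{$r$-cell} is a cube of the grid $r\mathbb Z^d$. If $L$ is a multiple of $r$, let $\PP_L$ be the law of a configuration in $[0,L]^d$ with $r^d$ red and $r^d$ blue independent uniform points in each $r$-cell. For a piece $H$ in a cube $Q$, put
\[
I_q(H)=\sum_{u\text{ stub of }H}\big(1+\dist(u,\partial Q)\big)^q.
\]

\begin{lemma}\label{lem:cheap}
Let $\eps\in(0,1)$ and let $r$ be large enough, depending on $\eps$. There are $\pi_0>0$ and $\Lambda\ge1$ such that, for every $\delta>0$, the following holds for some arbitrarily large multiples $L$ of $r$. With $\PP_L$-probability at least $\pi_0$, the configuration is the vertex set of a piece $H$ with
\begin{equation}\label{eq:cheap}
w(H)\le(\gamma+3\eps)L^d,\qquad I_{p-1}(H)\le\Lambda L^{d-1},\qquad I_p(H)\le\delta L^d.
\end{equation}
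\end{lemma}

\begin{proof}
Let $L_0$ be any multiple of $r$ and let $J\ge1$ be an integer to be chosen. Put $L_j=2^jL_0$ for $1\le j\le J$, and $T=JL_J^p$. Take a stratified pair whose strata are the $r$-cells contained in $\Omega_n$. If $r$ is large, independently of $T$, Lemma \ref{lem:strat} gives arbitrarily large $n$ for which an optimal piece $H^*$ for $\cC_T(\X',\Y')$ satisfies
\[
\EE\big[w(H^*)+T\st(H^*)\big]\le(\gamma+\eps)n.
\]
For an edge $e$ of $H^*$ write $t_e=|e|+r$. By A3, $\EE\sum_et_e^p\les r^pn$.

For $L=L_j$, choose a cube $Q$ of side $L$ uniformly among those that are unions of strata, independently of the points. Up to translation, the configuration in $Q$ has law $\PP_L$. A given point lies in $Q$ with probability at most $(1+o(1))L^d/n$ as $n\to\infty$. Hence, for large $n$, the piece $H=H^*[Q]$ satisfies
\[
\EE w(H)\le(\gamma+2\eps)L^d.
\]
A given edge $e$ has exactly one endpoint $u$ in $Q$ with probability $\les L^{d-1}\min\{t_e,L\}/n$. In that case $1+\dist(u,\partial Q)\le\min\{t_e,L\}$. Counting the old and the new stubs of $H$, we find for $q\in\{p-1,p\}$
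\[
\EE I_q(H)\les\frac{L^{d+q}}T+\frac{L^d}n\,\EE\sum_e\frac{\min\{t_e,L\}^{q+1}}L.
\]
For $q=p-1$ this gives $\EE I_{p-1}(H)\les r^pL^{d-1}$, for every $j$. For $q=p$ we use the bound
\[
\sum_{j=1}^J\frac{\min\{t,L_j\}^{p+1}}{L_j}\les t^p,
\]
which follows by summing two geometric series. It shows that $\EE I_p(H)\les r^pL^d/J$ for at least one $j$. Fix such a $j$.

Put $\pi_0=\eps/(3\gamma+9\eps)$. By Markov's inequality, the first bound in \eqref{eq:cheap} holds with probability at least $3\pi_0$. Each of the other two fails with probability at most $\pi_0$ if $\Lambda=Cr^p/\pi_0$ and $J\ge Cr^p/(\pi_0\delta)$.
\end{proof}

\begin{proposition}\label{prop:cube}
We have $\gamma=\beta$.
\end{proposition}

\begin{proof}
Fix $\eps$, $r$, $\pi_0$, $\Lambda$ as in Lemma \ref{lem:cheap}, with $r^{d-1}\ge c_2$. Fix $\eta,\delta\in(0,1)$. Take $L$ from the lemma, large in terms of all these parameters, and put $\ell=\lceil\eta L\rceil\le2\eta L$.

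\step{Step 1. A frequent pattern of stubs.} The \emph{pattern} of a piece records the number of stubs of each colour in each $r$-cell. A piece satisfying \eqref{eq:cheap} has at most $\Lambda L^{d-1}$ stubs, so at most $(2L^d+1)^{\Lambda L^{d-1}}$ patterns occur. We can thus fix a pattern such that the set $\mathcal A$ of configurations admitting a piece with this pattern and with \eqref{eq:cheap} satisfies
\[
\PP_L(\mathcal A)\ge e^{-hL^d},\qquad h=\frac{\log(1/\pi_0)}{L^d}+\frac{\Lambda\log(2L^d+1)}L.
\]

Index the stubs of the pattern by a letter $\sigma$. For each $\sigma$, choose a face $F_\sigma$ of $[0,L]^d$ nearest to the $r$-cell of $\sigma$, and let $d_\sigma$ be one plus the distance from the cell to that face. By \eqref{eq:cheap},
\[
\sum_\sigma d_\sigma^{p-1}\le\Lambda L^{d-1},\qquad\sum_\sigma d_\sigma^p\le\delta L^d.
\]
Two indices belong to the same \emph{column} if they have the same face and their cells have the same projection on it. Let $\nu_c$ be the number of indices in the column $c$. An $r$-cell carries at most $2\Delta r^d$ stubs, so at most $2\Delta r^dt$ indices of a column have $d_\sigma\le t$. Hence at least half of the indices of $c$ have $d_\sigma>\nu_c/(4\Delta r^d)$. It follows that
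\begin{equation}\label{eq:columns}
\sum_c\nu_c^p\les_r\Lambda L^{d-1},\qquad\sum_c\nu_c^{p+1}\les_r\delta L^d.
\end{equation}

\step{Step 2. Reflections.} Let $n$ be large and let $m$ be the largest even integer with $m(L+2\ell)\le n^{1/d}$. For $z\in\{0,\dots,m-1\}^d$ let $Q_z=(L+2\ell)(z+(0,1)^d)$, and let $B_z$ be the concentric block of side $L$. The complement $S$ of the blocks in $\Omega_n$ has integer volume, of order $\eta n$.

Let $\Phi_z:[0,L]^d\to B_z$ be the map that reflects each coordinate $i$ with $z_i$ odd and then translates. If $z,z'$ are adjacent, $\Phi_{z'}\circ\Phi_z^{-1}$ is the reflection in the common face of $Q_z$ and $Q_{z'}$. When $\Phi_z$ acts on configurations and pieces, we let it also exchange the colours if $z_1+\dots+z_d$ is odd.

Let $(\X',\Y')$ be the stratified pair whose strata are the images of the $r$-cells under the maps $\Phi_z$, with the sites of Proposition \ref{prop:glue}. Let $\cE$ be the event that, for every $z$, the configuration in $B_z$ belongs to $\Phi_z(\mathcal A)$. By independence,
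\begin{equation}\label{eq:entropy}
\PP(\cE)=\PP_L(\mathcal A)^{m^d}\ge e^{-hn}.
\end{equation}
In the next two steps we suppose that $\cE$ occurs. Each block then carries a piece $H_z$ of weight at most $(\gamma+3\eps)L^d$. Its stubs can be named $(z,\sigma)$, where $(z,\sigma)$ lies in the image under $\Phi_z$ of the cell of $\sigma$. For adjacent $z,z'$, the stubs $(z,\sigma)$ and $(z',\sigma)$ have opposite colours and lie in mirror cells.

\step{Step 3. Pairing the stubs.} If a block $B_{z'}$ faces $\Phi_z(F_\sigma)$, pair $(z,\sigma)$ with $(z',\sigma)$. This rule is symmetric in $z$ and $z'$. Otherwise $\Phi_z(F_\sigma)$ is on the outside of the array of blocks. In that case take a coordinate direction parallel to $F_\sigma$, depending only on $\sigma$. Obtain $z'$ from $z$ by the involution $2j\leftrightarrow2j+1$ in that coordinate. Then $\Phi_{z'}(F_\sigma)$ is also on the outside, and we pair $(z,\sigma)$ with $(z',\sigma)$. We call these pairs \emph{outer}. All stubs are now in red--blue pairs.

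\step{Step 4. Routes.} Consider two adjacent blocks and a column $c$ whose stubs are paired across the corridor between them. Suppose that $\nu_c\le2\ell$. The projections of the column on the two opposite faces are the ends of a tube in $S$, of length $2\ell$ and cross-section $r^{d-1}$. Cut this tube into $2\ell$ slices of thickness one. Each has volume at least $c_2$. Give the $i$-th pair of the column the slices numbered $i,i+\nu_c,i+2\nu_c,\dots$, traversed from the red stub to the blue one.

These $\nu_c$ routes have at most $2\ell$ inner steps in total, each of diameter $\les\nu_c+r$. The first and last steps of the route with index $\sigma$ have diameter $\les d_\sigma+\nu_c+r$. Their total cost is therefore
\[
\les_r\ell\nu_c^p+\nu_c^{p+1}+\sum_{\sigma\in c}d_\sigma^p.
\]
Distinct tubes are disjoint. By \eqref{eq:columns} and $m^dL^d\le n$, all these routes together cost $\les_r(\Lambda\eta+\delta)n$.

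To each remaining pair we give a route consisting of one set of volume $c_2$. We take it in a corner cube of side $\ell$ of $Q_z$, where $B_z$ is one of the two blocks concerned. Corner cubes do not meet the tubes. The sets can be chosen disjoint, because $c_2\Lambda L^{d-1}\le\ell^d$ for large $L$. Each such route costs $\les L^p$. The number of outer pairs is $\les m^{d-1}\Lambda L^{d-1}$, which is $o(n)$ as $n\to\infty$. The number of the other remaining pairs is at most
\[
m^d\sum_{c:\,\nu_c>2\ell}\nu_c\le m^d\ell^{-p}\sum_c\nu_c^{p+1}\les_r\delta\ell^{-p}n.
\]
Proposition \ref{prop:glue} now shows that, on $\cE$,
\begin{equation}\label{eq:onE}
\frac1n\cC(\X',\Y')\le\gamma+3\eps+C_r\big(\Lambda\eta+\delta\eta^{-p}\big)+o(1),
\end{equation}
where the term $o(1)$ is deterministic.

\step{Step 5. Removing the event $\cE$.} The event $\cE$ depends on at most $2n$ independent points, each of which ranges over a single stratum. By \eqref{eq:ham} and \eqref{eq:entropy}, it can be reached by moving $D_\cE$ of them within their strata, where $\EE D_\cE\le\sqrt h\,n$. Each point moves by at most $r\sqrt d$, so by \eqref{eq:lip} this changes $\cC^{1/p}$ by at most $CrD_\cE^{1/p}$. Take $L^p$ norms, use \eqref{eq:onE} and Lemma \ref{lem:strat}, and let $n\to\infty$. We obtain
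\[
\beta^{\frac1p}\le\Big(\gamma+3\eps+C_r\big(\Lambda\eta+\delta\eta^{-p}\big)\Big)^{\frac1p}+Crh^{\frac1{2p}}+C\big(r^{-d/2}+\eta\big)^\alpha.
\]
Recall that $\pi_0$ and $\Lambda$ do not depend on $\eta$, $\delta$ or $L$. Let $L\to\infty$ through the values given by Lemma \ref{lem:cheap}, so that $h\to0$. Then let $\delta\to0$, $\eta\to0$, $r\to\infty$ and $\eps\to0$, in this order. This gives $\beta\le\gamma$.
\end{proof}

\subsection{General density on a domain}\label{sec:general}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
\emph{Step 1. Blocks.} Fix a large $L$. In this proof, $o(\cdot)$ refers to $n\to\infty$ with $L$ and $T$ fixed. Let $Q_i$ be the open cubes of the grid $L\mathbb Z^d$ contained in $\Omega_n$. Choose concentric blocks $B_i$ with sides in $[L-3,L-2]$ such that $k_i=\rho_n(B_i)$ is an integer. This is possible because the mass varies continuously, by an amount $\gtrsim L^{d-1}$. The $k_i$ are of order $L^d$, and $|S|\les n/L$ for large $n$. Let $(\X',\Y')$ be the stratified pair with strata $(B_i)$ and with the sites of Proposition \ref{prop:glue}. The error in Lemma \ref{lem:strat} is $\les L^{-\alpha}$.

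Let $\bar\rho_i=k_i/|B_i|$. Then
\begin{equation}\label{eq:L1}
\frac1n\sum_i\int_{B_i}|\rho_n-\bar\rho_i|=o(1).
\end{equation}
Indeed, this is clear for uniformly continuous functions $\rho$, and the left side is a $2$-Lipschitz function of $\rho\in L^1(\Omega)$. In particular,
\begin{equation}\label{eq:riemann}
\Big|\frac1n\sum_i|B_i|\,\bar\rho_i^{\,1-\frac pd}-\int_\Omega\rho^{1-\frac pd}\Big|\le\frac CL+o(1).
\end{equation}
Write $\cC(B_i)$ and $\cC_T(B_i)$ for the costs of the $2k_i$ points in $B_i$. They are bounded in terms of $L$ and $T$. The total variation distance between the law of these points and the law of uniform points is at most $\int_{B_i}|\rho_n-\bar\rho_i|$. By \eqref{eq:L1} and scaling, with $T'=T(\inf\rho)^{p/d}$,
\begin{align}
\sum_i\EE\,\cC(B_i)&=\sum_i|B_i|\,\bar\rho_i^{\,1-\frac pd}f(k_i)+o(n),\label{eq:blocks}\\
\sum_i\EE\,\cC_T(B_i)&\ge\sum_i|B_i|\,\bar\rho_i^{\,1-\frac pd}f_{T'}(k_i)-o(n).\label{eq:blocksT}
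\end{align}

\step{Step 2. Upper bound.} In each block take an optimal solution and delete one edge, chosen as follows. Suppose that at least $L$ red points are within distance $1$ of $\partial B_i$. By A2, one of them is the endpoint of an edge $e$ with $|e|^p\le\cC(B_i)/L$. Delete $e$. Route its two stubs through a single set of mass $c_2$ in $Q_i\setminus B_i$, all of whose points are at bounded distance from that red endpoint. This route costs $\les1+\cC(B_i)/L$.

If there are fewer than $L$ such red points, delete any edge and use any set of mass $c_2$ in $Q_i\setminus B_i$, at cost $\les L^p$. The number of such points is binomial with mean $\gtrsim L^{d-1}$, so this case has probability $\les L^{-p}$ by Chernoff's bound. There are $\les n/L^d$ blocks, and Proposition \ref{prop:glue} gives
\[
\EE\,\cC(\X',\Y')\le\Big(1+\frac CL\Big)\sum_i\EE\,\cC(B_i)+\frac{Cn}L.
\]
Use \eqref{eq:blocks}, \eqref{eq:riemann} and Lemma \ref{lem:strat}. Letting $n\to\infty$ and then $L\to\infty$, we find
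\[
\limsup_{n\to\infty}\frac1n\EE\,\cC(\X,\Y)\le\beta\int_\Omega\rho^{1-\frac pd}.
\]

\step{Step 3. Lower bound.} Let $H$ be optimal for $\cC_T(\X',\Y')$, and use $H[B_i]$ as a competitor for $\cC_T(B_i)$. An edge lost in these restrictions creates at most two stubs. If its weight is at least $2T$, its removal pays for them. Otherwise each of its stubs is within $(2T)^{1/p}$ of the boundary of its block. The expected number of block points with this property is $\les T^{1/p}n/L$. By A3,
\[
\sum_i\EE\,\cC_T(B_i)\le\EE\,\cC_T(\X',\Y')+CT^{1+\frac1p}\frac nL.
\]
Use \eqref{eq:blocksT}, \eqref{eq:riemann} and Lemma \ref{lem:strat}, and let $n$, $L$ and $T$ tend to infinity in this order. This gives
\[
\lim_{T\to\infty}\liminf_{n\to\infty}\frac1n\EE\,\cC_T(\X,\Y)\ge\gamma\int_\Omega\rho^{1-\frac pd}.
\]
Since $\cC_T\le\cC+2T$ and $\gamma=\beta$, the theorem follows.
\end{proof}

\section{Proof of the main results}\label{sec:main}

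\subsection{Almost sure convergence}

\begin{proposition}\label{prop:conc}
Assume only \textup{A1--A3}, and let $F_n=(\cC(\X,\Y)/n)^{1/p}$. For every $q\in[1,\infty)$,
\[
\big\|F_n-(\EE F_n^p)^{1/p}\big\|_{L^q}\les_qn^{-\alpha/6}.
\]
In particular $F_n-(\EE F_n^p)^{1/p}\to0$ almost surely, however the samples for different $n$ are coupled.
\end{proposition}

\begin{proof}
We may take $n$ large. Let $s=n^{1/(3(p+d))}$, and let $\mathcal G$ be the set of $(\x,\y)$ with $R_s(\x),R_s(\y)\le s^{1/4}$, where $R_s$ is given by Proposition \ref{prop:stab}. By Markov's inequality, $\PP(\mathcal G^c)\les_mn^{-m}$ for every $m$. If two elements of $\mathcal G$ differ in at most $n^{2/3}$ points, then by \eqref{eq:lip} and \eqref{eq:stab} the corresponding values of $F_n$ differ by at most
\[
C\big(s^{-1/4}+s^pn^{-1/3}\big)^{1/p}\les s^{-1/(4p)}=n^{-\alpha/6}.
\]
Let $M_n$ be a median of $F_n$. The sets $\mathcal G\cap\{F_n\le M_n\}$ and $\mathcal G\cap\{F_n\ge M_n\}$ have probability at least $1/3$. By \eqref{eq:ham}, each can be reached by changing at most $n^{2/3}$ points, except with probability at most $e^{-n^{1/3}/C}$. Hence
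\[
\PP\big(|F_n-M_n|>Cn^{-\alpha/6}\big)\les_mn^{-m}\qquad\text{for every }m.
\]
Since $F_n\les n^{1/d}$ always, $\|F_n-M_n\|_{L^q}\les_qn^{-\alpha/6}$. The case $q=p$ allows us to replace $M_n$ with $\|F_n\|_{L^p}$. For the last assertion take $q>6/\alpha$ and use the Borel--Cantelli lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By scaling, the quantity under the limit in \eqref{eq:main} is $F_n^p$. Combine Theorem \ref{thm:mean} with Proposition \ref{prop:conc}, and set $\beta_\pP=\beta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
By Lemma \ref{lem:examples} only the $2$-MST remains. For $n\ge2$ its feasible solutions are the Hamiltonian cycles with one edge deleted. Its cost therefore lies between $\cC_T-2T$ and $\cC$, both taken for the TSP. By Theorem \ref{thm:mean} its rescaled expectation has the same limit as that of the TSP. Proposition \ref{prop:conc} applies to it and concludes the proof.
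\end{proof}

\subsection{Problems satisfying A1--A5}

\begin{proof}[Proof of Theorem \ref{thm:old}\textup{(a)}]
We use two results of \cite{GT}. By \cite[Proposition 5.1]{GT}, $f(k)\to\beta_\pP$. The second is the following case of \cite[Proposition 3.7]{GT}. Partition a set into $D_1,\dots,D_K$. Let $\x^i,\y^i\subseteq D_i$ have the same size, either zero or at least $c_0$. Let $\mathbf z=(z_j)$ be a family of at least $\max\{c_0,K\}$ points of the set, and let $z_i'\in D_i$. Then
\begin{multline}\label{eq:GTsub}
\cC\Big(\mathbf z\cup\bigcup_i\x^i,\mathbf z\cup\bigcup_i\y^i\Big)-\sum_i\cC(\x^i,\y^i)\\
\les\cC(\mathbf z,\mathbf z)+\sum_{i=1}^K\big(|z_i-z_i'|^p+\diam(D_i)^p\big).
\end{multline}

Take the strata $B_i$ of Section \ref{sec:general}. Draw one site from a subset of unit mass of each $Q_i\setminus B_i$, and the other sites i.i.d.\ from the rest of $\rho_n1_S$. Apply \eqref{eq:GTsub} with $\mathbf z=\Z$ to the partition formed by the cubes $Q_i$ and one further set, the complement of their union. By A5 and scaling, $\cC(\Z,\Z)\les n^{p/d}|S|^{1-p/d}$. The right side of \eqref{eq:GTsub} is thus
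\begin{equation}\label{eq:olderr}
\les nL^{\frac pd-1}+nL^{p-d}+n^{\frac pd}.
\end{equation}
Since $p<d$, this replaces Step 2 in Section \ref{sec:general}, and gives \eqref{eq:GT} in expectation.

Now let $\rho$ be uniform. By scaling we may assume $|\Omega|=1$. Take a cube $Q\supseteq\Omega$ of integer volume $V\ge2$, and consider $nV$ uniform points of each colour in $n^{1/d}Q$. As strata take $\Omega_n$ itself and the blocks in the grid cubes contained in $n^{1/d}Q\setminus\Omega_n$. Repeat the preceding argument. The last set of the partition now carries the points of $\Omega_n$, and \eqref{eq:olderr} is unchanged. Letting $n\to\infty$ and then $L\to\infty$ gives
\[
V\beta_\pP\le\liminf_{n\to\infty}\frac1n\EE\,\cC(\X,\Y)+(V-1)\beta_\pP,
\]
where $\X,\Y$ are uniform in $\Omega_n$. This is the required lower bound in expectation. Proposition \ref{prop:conc} gives the almost sure statements.
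\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:old}\textup{(b)}]
We work in the unit cube, without rescaling. Let $\omega_d$ be the volume of the unit ball, and fix an integer $\kappa>8(\omega_d+\beta_{\mathsf{TSP}}+1)$. Put $n_1=2$ and $n_{j+1}=2^{n_j}$. For $n\ge\kappa$, call a spanning subgraph of $\mathcal K_{n,n}$ feasible if its degrees are at most $4\kappa+2$ and each of its components
\begin{itemize}
\item is $\kappa$-regular, or
\item has, for some $j$, exactly $n_j$ vertices of each colour and at least $\kappa n_j$ edges.
\end{itemize}
Assumptions A1--A3 hold with $c_0=\kappa$. Assumption A4 holds because disjoint unions are feasible. Assumption A5 holds because $\kappa$-factors are feasible and the $\kappa$-factor problem satisfies A5 \cite[Lemma 3.10]{GT}.

Let $\beta'$ be the constant of the $4\kappa$-factor problem. Choose a cube $R\subseteq(0,1)^d\cap\{x_1>3/4\}$ whose side $t$ satisfies $\beta't^p\le1$. Let $\rho\ge1/2$ be a smooth probability density equal to $1/2$ outside $R$. Then $\rho(R)\ge1/2$. Write $\cC_n$ for the cost of the first $n$ points of each colour.

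\step{Step 1. The sizes $n=n_j$.} Almost surely, for large $j$, the cube $R$ contains at least $n/4$ points of each colour. Take the union of an optimal tour of all the points and an optimal $4\kappa$-factor on the first $n/4$ points of each colour in $R$. This graph is connected, has degrees at most $4\kappa+2$, and has at least $\kappa n$ edges. So it is feasible. By Jensen's inequality, $\int_Dg^{1-p/d}\le|D|^{p/d}$ for a probability density $g$ on a set $D$. Corollary \ref{cor:examples}, applied on the unit cube and on $R$, gives almost surely
\[
\liminf_{n\to\infty}n^{\frac pd-1}\cC_n\le\beta_{\mathsf{TSP}}+\beta't^p\le\beta_{\mathsf{TSP}}+1.
\]

\step{Step 2. The sizes $n=n_{j+1}-1$.} Consider an optimal solution and the red points in $D=\{x_1<1/4\}$, whose expected number is $n/8$. Call an edge \emph{left} if its red endpoint is in $\{x_1<1/2\}$. A component that is $\kappa$-regular, or is contained in $\{x_1<1/2\}$, has at least $\kappa$ times as many left edges as red vertices in $D$. Any other component meeting $D$ has at most $n_j$ vertices of each colour and diameter at least $1/4$. It thus has an edge of length at least $1/(8n_j)$. Such components contain at most $n_j(8n_j)^p\cC_n$ red vertices in total.

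At most $n^{p/d}\cC_n$ edges are longer than $n^{-1/d}$. For large $n$, the expected number of red--blue pairs at distance at most $n^{-1/d}$, with the red point in $\{x_1<1/2\}$, is at most $\omega_dn$. Therefore
\[
\frac{\kappa n}8\le\omega_dn+\big(n^{\frac pd}+\kappa n_j(8n_j)^p\big)\,\EE\,\cC_n.
\]
Since $n_j=\log_2(n+1)$, this and Proposition \ref{prop:conc} give almost surely
\[
\limsup_{n\to\infty}n^{\frac pd-1}\cC_n\ge\frac\kappa8-\omega_d>\beta_{\mathsf{TSP}}+1.\qedhere
\]
\end{proof}

\section{Bounds for the Euclidean assignment problem}\label{sec:ot}

It remains to bound the assignment cost between two samples that share most of their points. We begin with a form of the classical Sobolev representation formula.

\begin{lemma}\label{lem:kernel}
There is a measurable $K:\Omega_n\times\Omega_n\to\R^d$ with $|K(x,y)|\les|x-y|^{1-d}$ such that, for every $\phi\in C^1(\R^d)$, the function
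\[
y\mapsto\phi(y)-\int_{\Omega_n}K(x,y)\cdot\nabla\phi(x)\,dx
\]
is constant on $\Omega_n$.
\end{lemma}

\begin{proof}
The statement is invariant under dilations, so we argue on $\Omega$. Write $\Omega$ as a finite union of open sets $O_i$, star-shaped with respect to balls $B_i$. Shrink the balls to a common radius, so small that each can be slid onto $B_1$ along a smooth path within $\Omega$. For $y\in O_i$,
\[
\phi(y)-\frac1{|B_i|}\int_{B_i}\phi=\frac1{|B_i|}\int_{B_i}\int_0^1\nabla\phi\big(y+t(z-y)\big)\cdot(y-z)\,dt\,dz.
\]
After the substitution $x=y+t(z-y)$, the right side is the integral of $\nabla\phi$ over $O_i$ against a kernel bounded by
\[
C\int_{|x-y|/\diam\Omega}^1t^{-d}\,dt\les|x-y|^{1-d}.
\]
Differentiating along the sliding path, we write the difference between the averages of $\phi$ on $B_i$ and on $B_1$ as the integral of $\nabla\phi$ against a bounded field on $\Omega$. Add the two kernels, using for each $y$ the first $i$ with $y\in O_i$.
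\end{proof}

\begin{proposition}\label{prop:stab}
For $1\le s\le n^{1/d}$ there is a function $R_s\ge1$ on families of $n$ points in $\Omega_n$ such that, for all such families $\x,\x'$,
\begin{equation}\label{eq:stab}
\frac1n\Mp(\x,\x')\les s^{-1/2}\big(R_s(\x)+R_s(\x')\big)+s^p\,\frac{|\x\setminus\x'|}n.
\end{equation}
Moreover, $\EE R_s(\mathbf U)^m\les_m1$ for every sample $\mathbf U$ and every $m\ge1$.
\end{proposition}

\begin{proof}
\emph{Step 1. Fluctuations above the scale $s$.} Take an $s$-partition of $\Omega_n$. Its cells $A$ have diameter at most $2s$ and, by \eqref{eq:dens}, mass $\gtrsim s^d$. For a measure $\mu$ set
\[
\Pi_s\mu=\sum_A\frac{\mu(A)}{\rho_n(A)}\rho_n1_A.
\]
Then $\Pi_s\rho_n=\rho_n$ and $\Wp(\mu,\Pi_s\mu)\le(2s)^p\mu(\Omega_n)$. Put $K_s(x,y)=\int K(x,\cdot)\,d\Pi_s\delta_y$. Distinguishing the cases $|x-y|\ge4s$ and $|x-y|<4s$, we find $|K_s(x,y)|\les(s+|x-y|)^{1-d}$. Define
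\[
\xi_s^\x(x)=\int K_s(x,y)\,d(\mu^\x-\rho_n)(y),\qquad E_s(\x)=\frac1n\int_{\Omega_n}|\xi_s^\x|^p.
\]
By Lemma \ref{lem:kernel},
\begin{equation}\label{eq:field}
\int(\Pi_s\mu^\x-\rho_n)\phi=\int_{\Omega_n}\xi_s^\x\cdot\nabla\phi\qquad\text{for }\phi\in C^1(\R^d).
\end{equation}
For a sample $\mathbf U$, the vector $\xi_s^{\mathbf U}(x)$ is a centred sum of independent terms. Since $d\ge3$, inequality \eqref{eq:ros} gives, for $q\ge2$,
\begin{align*}
\EE|\xi_s^{\mathbf U}(x)|^q&\les_q\Big(\int|K_s(x,\cdot)|^2\rho_n\Big)^{q/2}+\int|K_s(x,\cdot)|^q\rho_n\\
&\les_qs^{q(2-d)/2}+s^{d-q(d-1)}\les s^{-q/2}.
\end{align*}
By Jensen's inequality, all moments of $R_s=1+E_1+s^{p/2}E_s$ are bounded as claimed. Also, \eqref{eq:field} and \eqref{eq:BB} with $s=1$ give
\begin{equation}\label{eq:tolaw}
\Wp(\mu^\x,\rho_n)\les n\big(1+E_1(\x)\big)\le nR_s(\x).
\end{equation}

\step{Step 2. Transport.} Write $\mu^\x=\nu+\lambda$ and $\mu^{\x'}=\nu+\lambda'$, where $\nu$ is the common part and $\lambda,\lambda'$ have mass $|\x\setminus\x'|$. Let $\theta=s^{-1/2}$ and $R=R_s(\x)+R_s(\x')$. We leave $(1-\theta)\nu$ in place and transport the rest in three stages:
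\begin{align*}
\theta\mu^\x+(1-\theta)\lambda&\ \longrightarrow\ \theta\rho_n+(1-\theta)\Pi_s\lambda\\
&\ \longrightarrow\ \theta\rho_n+(1-\theta)\Pi_s\lambda'\ \longrightarrow\ \theta\mu^{\x'}+(1-\theta)\lambda'.
\end{align*}
By \eqref{eq:tolaw}, the first and third stages cost $\les\theta nR+s^p|\x\setminus\x'|$. In the second stage both densities are at least $\theta\inf\rho$, and their difference is $(1-\theta)(\Pi_s\mu^\x-\Pi_s\mu^{\x'})$. By \eqref{eq:field} and \eqref{eq:BB}, this stage costs
\[
\les\theta^{1-p}n\big(E_s(\x)+E_s(\x')\big)\le\theta^{1-p}s^{-p/2}nR=\theta nR.
\]
The triangle inequality gives \eqref{eq:stab}.
\end{proof}

\begin{corollary}\label{cor:stab}
Let $\mathbf U,\mathbf U'$ be two samples, coupled in any way. If $\EE|\mathbf U\setminus\mathbf U'|\le\delta n$ with $\delta\ge1/n$, then $\EE\,\Mp(\mathbf U,\mathbf U')\les\delta^{p\alpha}n$.
\end{corollary}

\begin{proof}
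We may assume $\delta\le1$. Take expectations in \eqref{eq:stab} with $s=\delta^{-1/(p+d)}$.
\end{proof}

\end{document}
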